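\documentclass[sort,compress]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,hyperref}

\newcommand{\ind}{\mathds 1}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Cov}{\operatorname{Cov}}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}
\title{An Elementary Proof of the Two-Sample Wasserstein Limit\\ for Dependent Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yordanov and Hristov obtain the limit law of $\sqrt n\,W_1(\hat\mu_n^{(1)},\hat\mu_n^{(2)})$ for two independent stationary trajectories, assuming that their empirical processes converge in $L^1(\R)$. That assumption carries the difficulty. Its existing justification, due to Dedecker and Merlev\`ede, uses martingales with values in a Banach space. We prove the two-sample theorem as stated, and we give an elementary proof of its assumption under the full Dedecker--Merlev\`ede condition. The martingale theory is replaced by a recursion for a characteristic function and a variance bound for the empirical mass of an interval. The same argument shows that the grid approximations used to calibrate the test converge to the continuous limit.
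\end{abstract}
\end{frontmatter}

\section{Introduction}

Two long runs of a stochastic system that share a steady state should have nearly the same empirical measure. To turn this into a test, one needs the law of the distance between the two measures when successive observations are dependent. For real-valued trajectories, a convenient distance is $W_1$, the least value of $\E|X-X'|$ over couplings $(X,X')$ of the measures. In terms of the empirical distribution functions,
\begin{equation}\label{eq:w1}
W_1\bigl(\hat\mu_n^{(1)},\hat\mu_n^{(2)}\bigr)=\int_\R\bigl|F_n^{(1)}(t)-F_n^{(2)}(t)\bigr|\,dt.
\end{equation}
Yordanov and Hristov \cite[Theorem 3]{YH} show that if the processes $\sqrt n(F_n^{(r)}-F)$, $r=1,2$, converge jointly in $L^1(\R)$ to independent Gaussian copies $G^{(1)},G^{(2)}$, then $\sqrt n$ times this distance converges in law to $\|G^{(1)}-G^{(2)}\|_{L^1}$. They quote the classical identity \eqref{eq:w1} (see \cite{Vallender}) and apply the continuous mapping theorem. All the probabilistic work therefore lies in establishing the assumed convergence.

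For i.i.d.\ data, this was done by del Barrio, Gin\'e and Matr\'an \cite{BGM}. Stationary sequences were treated by Dede \cite{Dede}, Cuny \cite{Cuny}, and Dedecker and Merlev\`ede \cite[Propositions 3.1 and 4.2]{DM}, and a bivariate $W_1$ limit theorem appears in \cite{BDM}. The closest work to ours is \cite{DM}, on which \cite{YH} is built. There the centered indicators are decomposed into an $L^1$-valued martingale difference and a coboundary; see the summary in \cite[Section 4.1]{DM23}. One then needs a central limit theorem for $L^1$-valued martingales. Its proof in \cite[Theorem 4.1]{Dede} uses the scalar martingale central limit theorem, Jain's criterion for pregaussian variables, and a compactness theorem of de Acosta, Araujo and Gin\'e for spaces of cotype $2$.

Our main contribution is to replace this chain by two lemmas, both proved in full, without strengthening the dependence condition. Besides basic measure theory and weak convergence, we use only the mean ergodic theorem. We also prove the conditional statement of \cite{YH} from the definition of $W_1$. That last step was already close to minimal, and we claim no new idea for it: the simplification concerns the whole proof, from the dependence condition to the limit law. As a by-product, we obtain the convergence of the grid approximation raised in \cite[Remark 3]{YH}.

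Several ingredients come from earlier work. The statement of Lemma~\ref{lem:scalar} is a special case of the central limit theorem in \cite{DR}, and its proof is a condensed form of the Lindeberg method with telescoped covariances of Rio \cite{Rio} and Dedecker \cite{Ded}. The variance bound in Lemma~\ref{lem:grid} is used for half-lines in \cite[Proposition 3.2]{DM} to estimate moments. Our observation is that, applied to short intervals, it also settles the infinite-dimensional part of the limit theorem. Passing from step-function approximations to a limit that has not been constructed beforehand is a device of Dehling, Durieu and Voln\'y \cite{DDV}.

Section 2.1 treats a single trajectory, Section 2.2 proves the two-sample theorem, and Section 2.3 deals with grid refinement. Section 3 summarizes the scope of the argument.

\section{Main Results}

\subsection{Gaussian Limit for One Empirical Measure}

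Let $(X_k)_{k\in\Z}$ be a stationary real sequence with marginal law $\mu$ and distribution function $F$. Put
\begin{equation}
\hat\mu_n=\frac1n\sum_{k=1}^n\delta_{X_k},\qquad
\xi_k(t)=\ind\{X_k\le t\}-F(t),\qquad
G_n=\sqrt n\,(F_n-F)=\frac1{\sqrt n}\sum_{k=1}^n\xi_k.
\end{equation}
Convergence in law is denoted by $\Rightarrow$.

\begin{definition}[Dedecker--Merlev\`ede condition]\label{def:dm}
For $k\ge0$, $p\in[0,1]$ and $t\in\R$, let
\begin{equation}
a_k=\sup_{s\in\R}\E\bigl|\E[\xi_k(s)\mid X_j,\ j\le0]\bigr|,\qquad
\psi(p)=\Bigl(\sum_{k\ge0}\min\{a_k,p\}\Bigr)^{1/2},\qquad
H(t)=\PP(|X_0|>t).
\end{equation}
The sequence satisfies \textup{(DM)} if it is ergodic, $\E|X_0|<\infty$, and $\int_0^\infty\psi(H(t))\,dt<\infty$.
\end{definition}

These are the hypotheses of \cite[Proposition 3.1]{DM}. A larger past $\sigma$-field is allowed there, but by Jensen's inequality this can only increase $a_k$.

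Assume (DM) throughout this subsection. The map $x\mapsto\ind\{x\le\cdot\}-F$ is an isometry from $\R$ into $L^1=L^1(\R)$, so $G_n$ is a random element of $L^1$. We also have
\begin{equation}\label{eq:basic}
\sum_{k\ge0}a_k<\infty,\qquad \lim_{p\downarrow0}\psi(p)=0,\qquad
w(t):=\psi\bigl(H(|t|-1)\bigr)\ \text{is integrable on }\R.
\end{equation}
Indeed, unless $X_0=0$ a.s., in which case every $a_k$ is zero, (DM) gives $\psi(p)<\infty$ for some $p>0$. The first assertion follows from $pa_k\le\min\{a_k,p\}$, the second from dominated convergence, and the third from $\int w=2\psi(1)+2\int_0^\infty\psi(H(t))\,dt$.

The covariance $\E[\xi_0(s)\xi_k(t)]$ is bounded in modulus by $a_{|k|}$. It is also bounded by $\min\{F(t),1-F(t)\}\le H(|t|-1)$, and likewise with $s$ in place of $t$. Hence the symmetric kernel $K(s,t):=\sum_{k\in\Z}\E[\xi_0(s)\xi_k(t)]$ is bounded and integrable, with
\begin{equation}\label{eq:kernel}
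\sum_{k\in\Z}\bigl|\E[\xi_0(s)\xi_k(t)]\bigr|\le2\min\{w(s),w(t)\}^2\le2w(s)w(t).
\end{equation}

\begin{lemma}[Asymptotic normality of linear statistics]\label{lem:scalar}
For every finite signed measure $\nu$ on $\R$,
\begin{equation}
\int G_n\,d\nu\Rightarrow\mathcal N(0,\sigma^2),\qquad \sigma^2=\iint K(s,t)\,\nu(ds)\,\nu(dt).
\end{equation}
\end{lemma}

\begin{proof}
Scale $\nu$ to have total variation at most $1$, and put $Y_k=\int\xi_k\,d\nu$. Then $\E Y_k=0$ and $|Y_k|\le1$. By Fubini's theorem and stationarity,
\begin{equation}\label{eq:past}
|\E[Y_0Q]|\le a_l\quad\text{for every complex measurable function $Q$ of $(X_j)_{j\le-l}$ with $|Q|\le1$.}
\end{equation}
Thus $\gamma_l:=\E[Y_0Y_{-l}]$ satisfies $|\gamma_l|\le a_l$. The number $\sigma^2=\gamma_0+2\sum_{l\ge1}\gamma_l$ is the limit of the variances of $\int G_n\,d\nu$, so it is nonnegative.

For real $\theta\ne0$ and an integer $k\ge1$, define
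\begin{equation}
e_l=\exp\Bigl(i\theta\sum_{j=l}^kY_{-j}\Bigr)\quad(1\le l\le k+1),\qquad
\varphi_k=\E e_1=\E e^{i\theta(Y_1+\dots+Y_k)},
\end{equation}
so that $e_{k+1}=1$. Below, $o(\cdot)$ refers to the joint limit $\theta\to0$, $k\to\infty$.

We first show that, for any fixed measurable function $V$ of the sequence with $|V|\le1$,
\begin{equation}\label{eq:factor}
\E[Ve_1]=\varphi_k\,\E V+o(1).
\end{equation}
Let $T$ be the shift. Shifting $j$ times adds or removes at most $2j$ terms in the exponent of $e_1$, so $|e_1\circ T^j-e_1|\le2j|\theta|$. Averaging the identity $\E[Ve_1]=\E[(V\circ T^j)(e_1\circ T^j)]$ over $j=1,\dots,M$ gives
\begin{equation}
\bigl|\E[Ve_1]-\varphi_k\,\E V\bigr|\le\E\Bigl|\frac1M\sum_{j=1}^MV\circ T^j-\E V\Bigr|+2M|\theta|.
\end{equation}
By the mean ergodic theorem, the first term on the right tends to $0$ as $M\to\infty$. This proves \eqref{eq:factor}.

Now set $q_l=(e_l-e_{l+1})/(i\theta)$, so that $e_1=1+i\theta\sum_{l=1}^kq_l$. Expanding $e^{i\theta Y_0}$ in $\varphi_{k+1}=\E[e^{i\theta Y_0}e_1]$ and using $\E Y_0=0$, we obtain, uniformly in $k$,
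\begin{equation}\label{eq:taylor}
\varphi_{k+1}-\varphi_k=-\theta^2\Bigl(\frac12\E[Y_0^2e_1]+\sum_{l=1}^k\E[Y_0q_l]\Bigr)+O(|\theta|^3).
\end{equation}
Since $q_l=e_{l+1}(e^{i\theta Y_{-l}}-1)/(i\theta)$, we have $|q_l|\le1$ and $|q_l-Y_{-l}e_1|\le(l+1)|\theta|$. Hence $|\E[Y_0q_l]|\le a_l$ by \eqref{eq:past}. By \eqref{eq:factor}, $\E[Y_0q_l]=\gamma_l\varphi_k+o(1)$ for each fixed $l$, and $\E[Y_0^2e_1]=\gamma_0\varphi_k+o(1)$. Dominated convergence in $l$ turns \eqref{eq:taylor} into
\begin{equation}\label{eq:recursion}
\varphi_{k+1}=\rho\,\varphi_k+o(\theta^2),\qquad \rho:=1-\tfrac12\sigma^2\theta^2.
\end{equation}

Fix $u\ne0$ and $\delta>0$, and take $\theta=u/\sqrt n$. There is a $k_0$ such that, for all large $n$, we have $\rho\in[0,1]$ and the error in \eqref{eq:recursion} is at most $\delta\theta^2$ for every $k\ge k_0$. Iteration gives $|\varphi_n-\rho^{\,n-k_0}\varphi_{k_0}|\le\delta u^2$. As $n\to\infty$, we have $\varphi_{k_0}\to1$ and $\rho^{\,n-k_0}\to e^{-\sigma^2u^2/2}$. Since $\delta$ is arbitrary, $\varphi_n\to e^{-\sigma^2u^2/2}$, and L\'evy's continuity theorem finishes the proof.
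\end{proof}

To pass from linear statistics to the whole process, we freeze $G_n$ between the points of a grid.

\begin{definition}[Step approximation on a grid]\label{def:grid}
A grid is a set $U=\{u_1<\dots<u_m\}$ with $u_1<0<u_m$ and gaps $\Delta_\ell=u_{\ell+1}-u_\ell\le1$. A sequence of grids is exhausting if $u_1\to-\infty$, $u_m\to\infty$ and $\max_\ell\Delta_\ell\to0$. We write
\begin{equation}
G_n^U=\sum_{\ell=1}^{m-1}G_n(u_\ell)\,\ind_{[u_\ell,u_{\ell+1})}.
\end{equation}
\end{definition}

\begin{lemma}[Discretization error, uniformly in the sample size]\label{lem:grid}
The quantity $\varepsilon(U):=\sup_n\E\|G_n-G_n^U\|_{L^1}$ tends to $0$ along every exhausting sequence of grids.
\end{lemma}

\begin{proof}
Let $I$ be an interval of the form $(s,t]$, $(-\infty,t]$ or $(t,\infty)$. For $k\ge0$,
\begin{equation}
\bigl|\Cov\bigl(\ind_I(X_0),\ind_I(X_k)\bigr)\bigr|
=\bigl|\E\bigl[\ind_I(X_0)\bigl(\ind_I(X_k)-\mu(I)\bigr)\bigr]\bigr|\le\min\{2a_k,\mu(I)\},
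\end{equation}
because $\ind_I(X_k)-\mu(I)$ has modulus at most $1$ and equals $\xi_k(t)-\xi_k(s)$ or $\pm\xi_k(t)$. Summing over the lags yields
\begin{equation}\label{eq:variance}
n\,\E\bigl(\hat\mu_n(I)-\mu(I)\bigr)^2\le4\,\psi(\mu(I))^2.
\end{equation}
Now $|G_n(t)-G_n^U(t)|=\sqrt n\,|\hat\mu_n(I_t)-\mu(I_t)|$, where
\begin{equation}
I_t=\begin{cases}
(-\infty,t],&t<u_1,\\
(u_\ell,t],&u_\ell\le t<u_{\ell+1},\\
(t,\infty),&t\ge u_m.
\end{cases}
\end{equation}
By \eqref{eq:variance} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:eps}
\varepsilon(U)\le2\int_\R\psi(\mu(I_t))\,dt.
\end{equation}
Every $x\in I_t$ satisfies $|x|>|t|-1$, so the integrand is at most $w(t)$. Along an exhausting sequence, $\mu(I_t)\to0$ at every continuity point $t$ of $F$, hence almost everywhere. The claim follows from \eqref{eq:basic} and dominated convergence.
\end{proof}

For random elements $A,B$ of a complete separable metric space, let $\beta(A,B)$ be the supremum of $|\E h(A)-\E h(B)|$ over real functions $h$ with $\|h\|_\infty+\operatorname{Lip}(h)\le1$. This is a complete metric on laws, and it metrizes weak convergence \cite[Theorem 11.3.3 and Corollary 11.5.5]{Dudley}.

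\begin{proposition}[Empirical central limit theorem of Dedecker and Merlev\`ede]\label{prop:clt}
Under \textup{(DM)}, $G_n\Rightarrow G$ in $L^1$, where $G$ is centered Gaussian and, for $f,g\in L^\infty(\R)$,
\begin{equation}\label{eq:cov}
\Cov\Bigl(\int fG,\int gG\Bigr)=\iint f(s)g(t)K(s,t)\,ds\,dt
=\sum_{k\in\Z}\E\iint f(s)g(t)\xi_0(s)\xi_k(t)\,ds\,dt.
\end{equation}
\end{proposition}

\begin{proof}
Fix a grid $U$. By Lemma~\ref{lem:scalar} for measures supported on $U$ and the Cram\'er--Wold device, $(G_n(u_\ell))_{\ell\le m}$ converges in law to a centered Gaussian vector $N$ with covariance $(K(u_a,u_b))_{a,b\le m}$. Thus $G_n^U\Rightarrow G^U:=\sum_{\ell<m}N_\ell\ind_{[u_\ell,u_{\ell+1})}$. Since $\beta(G_n,G_n^U)\le\varepsilon(U)$ for every $n$,
\begin{equation}
\limsup_{n,n'\to\infty}\beta(G_n,G_{n'})\le2\varepsilon(U).
\end{equation}
By Lemma~\ref{lem:grid}, the laws of $G_n$ form a Cauchy sequence. Hence $G_n\Rightarrow G$ for some random element $G$ of $L^1$, and
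\begin{equation}\label{eq:limitgrid}
\beta(G,G^U)\le\varepsilon(U).
\end{equation}

If $f$ is bounded with compact support, Lemma~\ref{lem:scalar} with $\nu(dt)=f(t)\,dt$ shows that $\int fG$ is centered normal with variance $\iint f(s)f(t)K(s,t)\,ds\,dt$. For general $f\in L^\infty(\R)$, apply this to $f\ind_{[-R,R]}$ and let $R\to\infty$. The variables converge almost surely, and their variances converge by \eqref{eq:kernel}. So $G$ is centered Gaussian, and polarization gives the first equality in \eqref{eq:cov}. The second is Fubini's theorem. It applies by \eqref{eq:kernel} and the bound $\E\xi_k(t)^2\le4w(t)^2$, which follows from \eqref{eq:variance} for half-lines with $n=1$.
\end{proof}

\subsection{Pairwise Limit for Two Empirical Measures}

We now consider two real random sequences $(X_k^{(1)})$ and $(X_k^{(2)})$ with common marginal distribution function $F$. A superscript indicates the sequence to which an object belongs. Part (a) below contains \cite[Theorem 3]{YH} and requires no dependence condition. Part (b) supplies its hypothesis.

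\begin{theorem}[Limit law of the pairwise statistic]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] If $(G_n^{(1)},G_n^{(2)})\Rightarrow(G^{(1)},G^{(2)})$ in $L^1\times L^1$, then
\begin{equation}\label{eq:main}
\sqrt n\,W_1\bigl(\hat\mu_n^{(1)},\hat\mu_n^{(2)}\bigr)\Rightarrow Z:=\int_\R\bigl|G^{(1)}(t)-G^{(2)}(t)\bigr|\,dt.
\end{equation}
\item[(b)] If the two sequences are independent, and each is stationary and satisfies \textup{(DM)}, then the hypothesis of \textup{(a)} holds. The limits are independent and centered Gaussian, each with the covariance \eqref{eq:cov} of its own sequence.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix the two samples. Every coupling $(X,X')$ of their empirical measures satisfies
\begin{equation}
\E|X-X'|=\int_\R\E\bigl|\ind\{X\le t\}-\ind\{X'\le t\}\bigr|\,dt\ge\int_\R\bigl|F_n^{(1)}(t)-F_n^{(2)}(t)\bigr|\,dt.
\end{equation}
Equality holds when $X$ and $X'$ are the $J$-th smallest points of their samples, with $J$ uniform on $\{1,\dots,n\}$, because the two events are then nested for each $t$. The statistic in \eqref{eq:main} therefore equals $\|G_n^{(1)}-G_n^{(2)}\|_{L^1}$. For bounded continuous $h$, the function $(f,g)\mapsto h(\|f-g\|_{L^1})$ is bounded and continuous, so \eqref{eq:main} holds by the definition of convergence in law.

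(b) Apply Proposition~\ref{prop:clt} to each sequence. On separable metric spaces, weak convergence of two sequences of laws implies weak convergence of their products \cite[Theorem 2.8]{Bill}.
\end{proof}

\begin{remark}[Equal covariances]\label{rem:sqrt2}
In \cite{YH} the two limits have the same covariance, so they are independent copies of one centered Gaussian element $G$. Their difference has the law of $\sqrt2\,G$, and $Z$ has the law of $\sqrt2\,\|G\|_{L^1}$. Pairwise critical values are thus $\sqrt2$ times the one-sample ones.
\end{remark}

\subsection{From a Fixed Grid to the Continuous Limit}

Suppose that the sequences in Theorem~\ref{thm:main}(b) have the same kernel $K$. The oracle fixed-grid critical values of \cite{YH} are the quantiles of
\begin{equation}
Z_U=\sum_{\ell=1}^{m-1}\Delta_\ell\,\bigl|N_\ell^{(1)}-N_\ell^{(2)}\bigr|,
\end{equation}
where $N^{(1)}$ and $N^{(2)}$ are independent centered Gaussian vectors with covariance $(K(u_a,u_b))_{a,b\le m}$. The estimates above already compare $Z_U$ with $Z$.

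\begin{proposition}[Convergence under grid refinement]\label{prop:refine}
In this setting, $\beta(Z_U,Z)\le\sqrt2\,\varepsilon(U)$, with $\varepsilon(U)$ bounded by \eqref{eq:eps}. In particular, $Z_U\Rightarrow Z$ along every exhausting sequence of grids.
\end{proposition}

\begin{proof}
As in Remark~\ref{rem:sqrt2}, the variables $Z_U$ and $Z$ have the laws of $\sqrt2\,\|G^U\|_{L^1}$ and $\sqrt2\,\|G\|_{L^1}$. The map $f\mapsto\sqrt2\,\|f\|_{L^1}$ is $\sqrt2$-Lipschitz, so the claims follow from \eqref{eq:limitgrid} and Lemma~\ref{lem:grid}.
\end{proof}

\begin{remark}[Estimated covariance]
Proposition~\ref{prop:refine} uses the true kernel $K$. It does not address the error made in estimating $K$ on a grid that grows with the sample size.
\end{remark}

\section{Conclusion}

Under the Dedecker--Merlev\`ede condition, the two-sample Wasserstein limit follows from two scalar facts. The recursion \eqref{eq:recursion} gives Gaussian limits on each grid, and the variance bound \eqref{eq:variance} makes the grid error small for all sample sizes at once. No martingale approximation, Banach-space geometry or prior construction of the Gaussian limit is needed, and $F$ may have atoms and unbounded support.

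The martingale methods of \cite{Dede,Cuny,DM,DM23} also cover other projective conditions and yield almost sure invariance principles. We do not recover those results, although Theorem~\ref{thm:main}(a) applies whenever they provide joint convergence in $L^1$.

\end{document}
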